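# A CUBE-ROOT LAW FOR $\epsilon$-RELAXATION ON ILL-CONDITIONED RANDOM NETWORKS WITH UNCAPACITATED QUADRATIC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\epsilon$-relaxation and auction methods for convex cost network flow have been observed to suffer very little when the quadratic cost coefficients differ widely. We ask how much they can be made to suffer when the coefficients are placed at random. For strictly convex quadratic costs without capacity bounds, we show that the worst-case number of price rises per node in a scaling phase is, within constant factors, the largest $\ell_1$-norm of a unit electrical current in the network. We then consider a random multigraph with $N$ nodes and between $N$ and $N^2$ arcs, with coefficients independent of the graph. We prove that with high probability this quantity is $O(N^{1/3}\ln^9N)$, uniformly over all coefficient distributions. The exponent is sharp. With two widely separated coefficient values, it is attained when the arcs having the smaller value are at the percolation threshold. At any fixed relative distance from the threshold, the number of price rises per node is polylogarithmic, whatever the ratio of the two values.

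## 1. INTRODUCTION

Let a network have $N$ nodes and arcs $e=1,\ldots,A$, with loops and parallel arcs allowed. For a flow vector $x$, let $(\operatorname{div}x)_i$ be the net outflow from node $i$. For a price vector $p$ and an arc $e$ from $i$ to $j$, let $\nabla p_e=p_i-p_j$. Given supplies $s_i$, the problem is

$$\text{minimize}\quad\sum_e f_e(x_e)\qquad\text{subject to}\quad\operatorname{div}x=s. \tag{P}$$

We assume that (P) is feasible. We also assume that each $f_e:\Re\to\Re$ is differentiable and that, for some $r_e>0$ and $\sigma\ge1$,

$$r_e\le\frac{f_e'(\xi)-f_e'(\xi')}{\xi-\xi'}\le\sigma r_e,\qquad\forall\ \xi\ne\xi'. \tag{1}$$

The main example is the *quadratic case* $f_e(\xi)=a_e\xi+r_e\xi^2/2$, where $\sigma=1$. Condition (1) excludes capacity bounds, but allows arbitrary ratios between the *coefficients* $r_e$ of different arcs. The *surplus* vector of $x$ is $g=s-\operatorname{div}x$, and a pair $(x,p)$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if

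$$|\nabla p_e-f_e'(x_e)|\le\epsilon,\qquad\forall\ e.$$

Bertsekas, Polymenakos, and Tseng [BPT98] (see also [BPT97]) gave a framework of methods that maintain $\epsilon$-CS and reach feasibility by pushing flow and raising one price at a time. They proved that a scaling phase, which halves $\epsilon$, takes $O(N)$ price rises per node for any convex costs, and they asked for sharper estimates in the quadratic case. They also gave very small coefficients to some of the arcs of randomly generated networks. This had little effect on their methods, which were far faster than earlier relaxation methods on such problems.

That experiment suggests the question of this paper. *If the coefficients are placed at random on a random network, what is the most harmful distribution from which they can be drawn, and how harmful is it?*

We show that the number of price rises is governed by the *electrical length* $\Lambda$ of the network. This is the largest mean number of arcs traversed by a unit current between two nodes, when the $r_e$ are viewed as resistances. Our main result (Prop. 10) concerns $A\le N^2$ arcs with independent, uniformly random ends. With probability tending to 1,

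$$\Lambda=O(N^{1/3}\ln^9N)\quad\text{simultaneously for all }0<r_1\le r_2\le\cdots\le r_A. \tag{2}$$

In the quadratic case the same bound holds for the price rises per node in a phase, for all supplies and linear coefficients. Under (1) it is multiplied by $\sigma^2$. Conversely, if $A\ge N$ and $\lfloor N/2\rfloor$ arcs share a much smaller coefficient than the rest, then from suitable starting prices every method of the framework needs $\Omega(N^{1/3}/\ln^2N)$ rises per node on average (Prop. 11).

Earlier work treats the two ends of the range in (2). When the resistances are comparable, the length of currents can be bounded through expansion [KeM11], [FKP24], but such bounds deteriorate as the resistances spread out. The localization theorem of [SRS18] bounds the length for the ends of an average arc of an unweighted graph. When all the ratios $r_{e+1}/r_e$ tend to infinity, currents follow the minimum spanning forest. Addario-Berry, Broutin, and Reed [ABR09] proved that the random minimum spanning tree of the complete graph has expected diameter $\Theta(N^{1/3})$. Theirs is the closest earlier result, and (2) says that, up to logarithms, no intermediate choice of resistances is worse.

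Between these ends, the crossover from weak to strong disorder has been studied by heuristic arguments and simulation [BBC03], [WLB05]. Rigorous diameter bounds for weighted random spanning trees are known for particular distributions [MSS24], [Kus24]. Such trees give upper bounds on $\Lambda$, but their diameter is already of order $N^{1/2}$ for equal weights. We know of no earlier bound of the form (2).

Two ideas in our proof are borrowed: following the giant component through geometrically spaced stages comes from [ABR09], and selecting a characteristic resistance by percolation goes back to [AHL71]. Our subject is the behavior of the methods of [BPT98], and we do not claim that they compete asymptotically with Laplacian solvers [SpT14] or almost-linear time flow algorithms [CKL22].

Section 2 relates price rises and running time to electrical length on an arbitrary network. Section 3 establishes the properties of the random network that we need. Section 4 derives the upper bound from these properties, and Section 5 proves the lower bound and locates the threshold.

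## 2. PRICE RISES AND ELECTRICAL LENGTH

Fix $\beta\in(0,1)$. By an *auction method* we mean any procedure that starts from a pair satisfying $\epsilon$-CS and preserves $\epsilon$-CS under operations of two kinds:

(a) A *flow change*, which does not make any nonnegative surplus negative.

(b) A *price rise* of at least $\beta\epsilon$ at one node of nonnegative surplus, whose connected component contains a node of positive surplus.

The method terminates when the flow is feasible. This covers the $\epsilon$-relaxation method, the auction/sequential shortest path (ASSP) method, and the hybrid method of [BPT98], with any order of node selection. We call the initial price vector $p^0$ a *$K$-start* if it satisfies $K\epsilon$-CS with some feasible flow $x^0$. When $\epsilon$ is halved between phases, the output of one phase is a 2-start for the next.

We recall some standard electrical facts [LyP16, Ch. 2 and 3]. Given resistances $\rho_e>0$, a *current* is a flow of the form $y_e=\nabla\phi_e/\rho_e$, and $\phi$ is its *potential*. A current is determined by its divergence and depends linearly on it. The *unit current* from $i$ to $j$ has divergence $\mathbf 1_i-\mathbf 1_j$, and on their component its potential lies between $\phi_j$ and $\phi_i$. It has a *path decomposition*: it is a convex combination of simple paths from $i$ to $j$ along which $\phi$ decreases, and $|y_e|$ is the total weight of the paths through $e$. Thus $|y_e|\le1$, and $\|y\|_1$ is the mean number of arcs of these paths.

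Let $\Lambda(\rho)$ be the largest value of $\|y\|_1$ over all unit currents, and define

$$\Lambda=\Lambda(r),\qquad\Lambda_\sigma=\sup\{\Lambda(\rho)\mid r_e\le\rho_e\le\sigma r_e,\ \forall\ e\}.$$

These quantities are at most $N-1$. The next proposition therefore refines the bound $(K+1)(N-1)/\beta$ of [BPT98].

**Proposition 1:** From a $K$-start, an auction method performs at most $(K+1)\Lambda_\sigma/\beta$ price rises at each node.

**Proof:** Let $(x,p)$ be the pair just after a price rise at node $i$, and let $u=p-p^0$. The surpluses in the component of $i$ add to zero, so the set $D$ of its nodes with negative surplus is nonempty. These nodes have had negative surplus from the start, so $u=0$ on $D$. By (1) and the two slackness conditions, there are $\rho_e\in[r_e,\sigma r_e]$ such that

$$\nabla u_e=\rho_e(x_e-x_e^0)+\eta_e,\qquad|\eta_e|\le(K+1)\epsilon.$$

Let $\phi$ vanish on $D$ and outside the component, and be such that $y=\nabla\phi/\rho$ has divergence $\mathbf 1_i$ off $D$. By the maximum principle $\phi\ge0$, so $\operatorname{div}y\le0$ on $D$. Hence $y$ is a convex combination of unit currents from $i$ to nodes of $D$, and $\|y\|_1\le\Lambda_\sigma$. Since $\operatorname{div}(x-x^0)=-g$ and $\phi_jg_j\ge0$ for all $j$,

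$$u_i=\sum_ey_e\nabla u_e=-\sum_j\phi_jg_j+\sum_ey_e\eta_e\le(K+1)\epsilon\Lambda_\sigma.$$

Each rise at $i$ adds at least $\beta\epsilon$ to $u_i$. **Q.E.D.**

For quadratic costs the bound cannot be improved by any choice of method.

**Proposition 2:** Consider the quadratic case, let $K>1$, and let $Q$ be a component in which $\Lambda>0$ is attained. There is a $K$-start from which every auction method needs at least $(K-1)|Q|\Lambda/4$ price rises to terminate, where $|Q|$ is the number of nodes of $Q$.

**Proof:** Let $\pi$ be the uniform distribution on $Q$, and for $j\in Q$ let $y^j$ be the current with divergence $\pi-\mathbf 1_j$. The unit current from $i$ to $j$ is $y^j-y^i$, so some $y=y^j$ has $\|y\|_1\ge\Lambda/2$. Let $(x^0,p^0)$ be an optimal flow-price pair for the problem with linear coefficients $a_e-K\epsilon\operatorname{sgn}y_e$. Then $p^0$ is a $K$-start for the original problem.

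Let $(x,p)$ be the final pair and let $u=p-p^0\ge0$. We have

$$\nabla u_e=r_e(x_e-x_e^0)+K\epsilon\operatorname{sgn}y_e+\eta_e,\qquad|\eta_e|\le\epsilon.$$

Multiply by $y_e$ and add over $e$. The first term contributes zero, because $y$ is a current and $\operatorname{div}(x-x^0)=0$. Therefore

$$\sum_i\pi_iu_i\ge\sum_i\pi_iu_i-u_j\ge(K-1)\epsilon\Lambda/2.$$

Every node of $Q$ meets an arc that is not a loop, so a price rise that preserves $\epsilon$-CS is at most $2\epsilon$. **Q.E.D.**

**Complexity Analysis**

A bound on price rises gives a bound on running time through dynamic trees [SlT83], much as for linear costs [GoT90]. We count an evaluation of $f_e'$ or of its inverse as one operation.

Let $d_e=\nabla p_e-f_e'(x_e)$. As in [BPT98], the *push list* of a node consists of its outgoing arcs with $d_e>(1-\beta)\epsilon$ and its incoming arcs with $d_e<-(1-\beta)\epsilon$. The *flow margin* of such an arc is the amount of flow change that makes $d_e=0$. We start with $d=0$ and run the ASSP method, keeping a forest in which each nonroot node is joined to its parent by an arc of its push list. An iteration selects a node $i$ with $g_i>0$, finds the root $j$ of its tree, and performs the first applicable step below.

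**Step 1 (Augment):** If $g_j<0$, send along the tree path the minimum of $g_i$, $-g_j$, and the flow margins. Cut the arcs that leave their push lists.

**Step 2 (Extend):** If the push list of $j$ is nonempty, link $j$ to a parent through one of its arcs.

**Step 3 (Raise):** Cut the arcs to the children of $j$, raise $p_j$ as far as $\epsilon$-CS allows, and update the push lists.

**Proposition 3:** If no node has more than $H$ price rises, this implementation terminates in $O\big((N+A(H+1))\ln N\big)$ operations.

**Proof:** An augmentation moves each $d_e$ towards zero without passing it. Hence an arc enters the push list of $j$ only when $p_j$ rises. A rise at $j$ is at least $\beta\epsilon$, since the list of $j$ is empty, and so it removes all arcs at $j$ from the lists of the neighbors. Every list arc thus leads from a more recently raised node to a less recently raised one, and Step 2 creates no cycle.

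There are at most $2AH$ insertions into push lists. An arc is cut only when it leaves its list, so there are $O(AH)$ links and cuts. Step 3 scans $O(AH)$ arcs in all. Each augmentation causes a cut or makes some surplus permanently zero, so there are $O(N+AH)$ augmentations.

For each forest arc we store its margin and the amount of flow change after which it leaves its list. Dynamic trees support linking, cutting, root finding, and addition and minimization along a root path in $O(\ln N)$ amortized time each. **Q.E.D.**

## 3. THE RANDOM NETWORK

Let arcs $1,2,\ldots$ choose both ends independently and uniformly among the $N$ nodes, and let $G_M$ be the graph formed by the first $M$ arcs. Our network is $G_A$, with $A\le N^2$ and

$$0<r_1\le r_2\le\cdots\le r_A. \tag{3}$$

Coefficients generated in any manner independent of the arc ends are brought to this form by renumbering the arcs.

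From now on arc directions are ignored, paths are simple, and $N$ is large. Implied constants are absolute, and "whp" means with probability tending to 1 as $N\to\infty$. We write

$$L=\ln N,\qquad h_0=N^{-1/3}L,\qquad h(M)=\ln(2M/N),$$

and let $M_0$ be the least $M$ with $h(M)\ge h_0$. For $M_0\le M\le N^2$ we put

$$\ell(M)=\lceil20L/h(M)\rceil\le22L/h(M).$$

The *excess* of a connected graph is its number of arcs minus its number of nodes. The graph is *rich* if its excess is at least $20L$. A connected graph that contains a rich one is rich.

Suppose that a connected graph has excess $k>0$. Its *core* is obtained by repeatedly deleting nodes of degree 1. The core splits into *chains*, which are paths or cycles whose ends have core degree at least 3 and whose inner nodes have core degree 2. Replacing each chain by one edge gives the *kernel*, which has between $k$ and $3k$ edges. The kernel of $G_M$ is the union of the kernels of its components of positive excess. The *volume* of a set of kernel nodes is the sum of their kernel degrees.

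Our first property is the expansion of the kernel. The counting argument is standard (see [BKW14]), but we need it for all $M$ at once.

**Proposition 4:** Whp the following holds for all $M\le N^2$. If a set of kernel nodes of $G_M$ has volume $v\ge40L$, and $v$ is at most half the total volume, then more than $v/100$ kernel edges leave the set.

**Proof:** Given its degrees, $G_M$ is a uniformly random pairing of half-edges. The pairing of the remaining half-edges stays uniform when a node of degree 1 is deleted with its arc. It also stays uniform when a node of degree 2 is suppressed, or is deleted if it carries a loop. So, given its degrees, the kernel is a uniform pairing of some number $2m\le2N^2$ of half-edges, with all degrees at least 3.

Let $\mathcal H$ be the binary entropy function in natural units. For $v\le m$ put $b=2m\mathcal H(v/2m)$, so that $b\ge2v\ln2$. The number of node sets of volume $v$ is at most $z^{-v}(1+z^3)^{2m/3}$ for every $z\in(0,1]$. With $z^3=v/(2m-v)$ this equals $\exp(b/3)$.

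If at most $v/100$ edges leave such a set, then some $a\ge0.99v$ of its half-edges are paired among themselves. There are at most $\exp(v\mathcal H(0.01))\le\exp(0.06v)$ choices for these half-edges. Each choice has probability

$$\binom m{a/2}\Big/\binom{2m}a\le\binom{2m}a^{-1/2}\le\sqrt{2m+1}\,\exp(-0.495b),$$

by the concavity of $\mathcal H$. The product of the three bounds is at most $\sqrt{2m+1}\exp(-v/7)$. Its sum over $v\ge40L$ and $M\le N^2$ tends to zero. **Q.E.D.**

The second property controls how the arc indices are distributed along any path.

**Proposition 5:** Whp the following holds for all $M_0\le M\le N^2$ and $0\le m<M$. If a path of $G_M$ has $k$ arcs, of which $n$ have index greater than $m$, then with $\alpha=1-m/M$,

$$\alpha k/2-\big(h(M)k+8L\big)\le n\le2\alpha k+\big(h(M)k+8L\big). \tag{4}$$

**Proof:** A given arc joins two given distinct nodes with probability $2/N^2$. Hence for $\theta=\pm1$, the expected sum of $\exp(\theta n)$ over paths with $k$ arcs is at most

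$$N^{k+1}(2/N^2)^k\big(m+(M-m)\exp\theta\big)^k\le N\exp\big(h(M)k+\alpha k(\exp\theta-1)\big).$$

The sum exceeds $N^7$ times this bound with probability at most $N^{-7}$. There are at most $2N^5$ choices of $(M,m,k,\theta)$. Taking logarithms gives (4). **Q.E.D.**

Let $\bar r_M=(r_1+\cdots+r_M)/M$, and let $r(P)$ be the sum of the coefficients along a path $P$. Multiply (4) by $r_{m+1}-r_m\ge0$, where $r_0=0$, and add over $m$. For $M_0\le M\le A$ and every path $P$ of $G_M$ with $k$ arcs, we obtain

$$k\bar r_M/2-r_M\big(h(M)k+8L\big)\le r(P)\le2k\bar r_M+r_M\big(h(M)k+8L\big). \tag{5}$$

This holds for all sequences (3) simultaneously.

The third property says that a long path cannot stay away from the rich part of the graph.

**Proposition 6:** Whp, $G_{M_0}$ has a rich component, $G_N$ has a rich component with at least $N/2$ nodes, and the following holds. Let $M_0\le M\le M'\le N^2$ and $h(M')\le1.1h(M)$. Then every path of $G_{M'}$ with $\ell(M)$ arcs has an inner node that is adjacent in $G_M$ to a rich subgraph of $G_M$ sharing no node with the path.

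**Proof:** Fix $M$, and write $h=h(M)$, $\hat h=\min\{h,1\}$, and $k=\ell(M)$. Let the arcs arrive as a Poisson process of rate $N/2$. Pairs of distinct nodes then receive arcs independently at rate $1/N$. Let $G[c]$ be the graph at time $\exp(ch)$. Except with probability $\exp(-\Omega(N^{1/3}))$, we have $G[0.95]\subset G_M$ and $G_{M'}\subset G[1.15]$ for all the indices $M'$ in question.

Fix a sequence of $k+1$ distinct nodes, and let $n=N-k-1$. Put $\lambda=\exp(0.9h)$ and $z=1-\lambda^{-2}=\Omega(\hat h)$. Then

$$\lambda z=\lambda-1/\lambda\ge2\ln\lambda=1.8h. \tag{6}$$

It follows that $1-\exp(-\lambda\tau)\ge\tau$ for $\tau=z$, and by concavity for all $\tau\in[0,z]$.

Explore the subgraph of $G[0.93]$ on the $n$ nodes outside the sequence, one component after another, scanning one node per step (cf. [Kar90]). After $t$ steps, the number of discovered nodes stochastically dominates a binomial variable with $n$ trials and success probability $1-\exp(-t\exp(0.93h)/N)$. Since $k=o(\hat hN)$, the mean of this variable is at least $t\exp(0.02\hat h)$ whenever $t\le0.98zn$.

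A component ends at step $t$ only if exactly $t$ nodes have been discovered. By the Chernoff bound, the probability that this occurs for some $t\in[0.05zn,0.98zn]$ is at most $\exp(-\Omega(\hat h^3N))\le\exp(-\Omega(L^3))$. Otherwise there is a component $S$ with at least $0.9zN$ nodes. In passing to $G[0.95]$, the number of new arcs inside $S$ is Poisson with mean $\Omega(\hat h^3N)$. So $S$ becomes rich, except with probability $\exp(-\Omega(L^3))$. Taking $M=M_0$ and $M=N$ gives the first two assertions.

By (6), the probability that no inner node of the sequence is adjacent to $S$ in $G[0.95]$ is at most $\exp(-1.62h(k-1))$. None of these events involves the arcs between nodes of the sequence. The sequence is a path of $G[1.15]$ with probability at most $(\exp(1.15h)/N)^k$. Hence the expected number of sequences that are paths and lack the required adjacency is at most

$$N\exp(1.15hk)\Big(\exp\big(-1.62h(k-1)\big)+\exp\big(-\Omega(L^3)\big)\Big)=O(N^{-6}),$$

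where we used $20L\le hk\le22L$ and $h\le\ln(2N)$. A union bound over $M$ completes the proof. **Q.E.D.**

We also use a classical result [Luc90], [JLR00, Ch. 5]. A uniform simple graph with $N/2+t$ edges, where $N^{2/3}\ll t\ll N$, whp has exactly one component of positive excess, and that excess is $O(t^3/N^2)$. Whp $G_{M_0}$ has at most $L$ loops and repeated arcs, and adding an arc increases the sum of the positive excesses by at most 1. Thus whp every component of $G_{M_0}$ has excess $O(L^3)$.

Let $\mathcal E$ be the event that this bound and the conclusions of Props. 4–6 hold. It depends only on the ends of the arcs. On $\mathcal E$, each $G_M$ with $M_0\le M\le N^2$ has exactly one rich component $C_M$, since of two such components the one with the smaller kernel would violate Prop. 4. In particular, $C_M$ increases with $M$. We record four consequences.

**(A)** For every function $\psi$ on the kernel of $C_M$, there is a scalar $c$ such that

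$$\sum_i\deg(i)(\psi_i-c)^2\le2(40L)^2\sum_{\text{kernel edges }\{i,j\}}(\psi_i-\psi_j)^2.$$

Indeed, this kernel is connected, so by Prop. 4 its conductance is at least $1/(40L)$. The displayed bound is then Cheeger's inequality [Chu97].

**(B)** If $M\le M'\le N^2$ and $h(M')\le1.1h(M)$, then a path of $G_{M'}$ that avoids $C_M$ has fewer than $\ell(M)$ arcs. This is immediate from Prop. 6.

**(C)** A chain of $C_M$ has at most $\ell(M)$ arcs, and a path of $C_M$ has at most $2\ell(M)$ arcs outside the core. To see this, let $P$ be a path within a chain, or a shortest path from some node to the core. Once the nodes of $P$ are deleted, the remaining neighbors of its inner nodes lie in tree components. By Prop. 6, $P$ has fewer than $\ell(M)$ arcs.

**(D)** The core of $C_{M_0}$ has $O(L^4/h_0)$ arcs, since it consists of $O(L^3)$ chains.

## 4. THE CUBE-ROOT BOUND

In this section we assume that $\mathcal E$ holds, and the argument is deterministic. Call an index $M\in[M_0,A]$ *flat* if

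$$\bar r_M\ge4h(M)\,r_M. \tag{7}$$

Let $M^*$ be the largest flat index, or $M_0$ if there is none, and let $h^*=h(M^*)$.

Fix resistances $\rho_e\in[r_e,\sigma r_e]$. Until Prop. 10 we assume that $A\ge M_0$ and $\sigma\le N$. A chain is a path, or a path together with one more arc. So by (5) and (C), for $M_0\le M\le A$ every chain of $C_M$ has total resistance at most

$$R_M=O\Big(\sigma L\big(\bar r_M/h(M)+r_M\big)\Big). \tag{8}$$

This explains definition (7). Beyond $M^*$, a whole chain offers little more resistance than the single arc $M$. At a flat index, on the other hand, the resistance of a long path is proportional to its number of arcs.

Call an arc $e$ with $M^*<e\le A$ a *chord* if both of its ends lie in $C_{e-1}$. The analysis has three steps:

**Step 1:** We bound the total oscillation of a potential over the chains of $C_M$.

**Step 2:** We show that the chords together carry little current.

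**Step 3:** We bound the electrical length of $C_A$ with its chords removed.

Superposition then gives the result. For the first step, let $\operatorname{osc}_\gamma\phi$ be the maximum of $\phi$ on a chain $\gamma$ minus its minimum there.

**Proposition 7:** Let $M_0\le M\le A$, and let $\phi$ be the potential of a unit current in any subnetwork of $G_A$ that contains $C_M$. Then

$$\sum_{\text{chains }\gamma\text{ of }C_M}\operatorname{osc}_\gamma\phi=O(R_ML^3).$$

**Proof:** Let the current $y$ go from $i$ to $j$. For $a<b$ define $T(z)=\min\{b,\max\{a,z\}\}$, and let $\psi=T(\phi)$. Then

$$\sum_e(\nabla\psi_e)^2/\rho_e\le\sum_ey_e\nabla\psi_e=\psi_i-\psi_j\le b-a.$$

The chains are arc-disjoint, so the Cauchy-Schwarz inequality gives

$$\sum_\gamma(\operatorname{osc}_\gamma\psi)^2\le R_M(b-a). \tag{9}$$

Let there be $m$ chains, and let $z_1\le\cdots\le z_{2m}$ list the minimum and the maximum of $\phi$ on each of them. Assign the two values from a chain $\gamma$ to its two ends. After $T$ is applied, each value is within $\operatorname{osc}_\gamma\psi$ of the value of $\psi$ at its end. Thus (A) and (9) give a scalar $c$ with

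$$\sum_{k=1}^{2m}\big(T(z_k)-c\big)^2=O(R_ML^2)(b-a).$$

Now let $k\le m$, and take $a=z_k$ and $b=z_{2m+1-k}$ if these differ. The left side is at least $k(b-a)^2/2$. Therefore $z_{2m+1-k}-z_k=O(R_ML^2/k)$, and

$$\sum_\gamma\operatorname{osc}_\gamma\phi\le\sum_{k=1}^m(z_{2m+1-k}-z_k)=O(R_ML^3).$$

**Q.E.D.**

For the next two steps we divide the indices into stages $M^*=m_0<m_1<\cdots<m_q=A$, where $m_{k+1}$ is the largest $M\le A$ with $h(M)\le1.1h(m_k)$. In all stages but possibly the last, $h$ grows by a factor of at least 1.05. Hence

$$q=O(L),\qquad\sum_{k<q}\ell(m_k)=O(L/h^*). \tag{10}$$

**Proposition 8:** Let $y$ be the unit current in $G_A$ from a node of $C_A$ to a node $o$ of $C_{M^*}$. Then

$$\sum_{\text{chords }e}|y_e|=O(\sigma L^6).$$

**Proof:** Normalize the potential so that $\phi_o=0$. Then $\phi\ge0$ on $C_A$.

We first consider the chords whose coefficients lie in an interval $[w,2w]$. Let $M$ be the largest of their indices. Since $M$ is not flat, (8) gives $R_M=O(\sigma Lw)$. Each of these chords $e$ lies on a cycle of $C_e$, and hence on a chain of $C_M$. The cycle must contain the whole chain, so $e$ is the arc of largest index on that chain. Distinct chords therefore lie on distinct chains, and Prop. 7 yields

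$$\sum_{\text{chords }e:\ w\le r_e\le2w}|y_e|\le\frac1w\sum_\gamma\operatorname{osc}_\gamma\phi=O(\sigma L^4). \tag{11}$$

The coefficients may occupy too many such intervals for us to add (11) over all of them. Fix a stage $(m_k,m_{k+1}]$, and put $a=r_{m_k}$ and $b=r_{m_{k+1}}$. Call a chord of this stage *intermediate* if

$$N^6a\le r_e\le N^{-6}b.$$

The other chords of the stage are covered by $O(L)$ intervals $[w,2w]$. Over all stages, they contribute $O(\sigma L^6)$.

For the intermediate chords we use the path decomposition of $y$. The paths that contain an arc with $|y_e|<N^{-3}$ have total weight at most $1/N$, so they contribute at most 1. It suffices to show that every other path $P$ contains $O(L)$ intermediate chords of each stage. Note that, because $|y_e|\le1$ and $\sigma\le N$,

$$\phi_i\le N^2r_M,\qquad\forall\ i\in C_M,\quad M^*\le M\le A. \tag{12}$$

Let $i$ and $j$ be the nodes at which $P$ enters its first and its last intermediate chord of the stage. By (12), applied with the index of the first chord, $\phi_i\le N^{-4}b$. Every arc $e$ of $P$ after $i$ thus satisfies

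$$r_eN^{-3}\le\rho_e|y_e|\le\phi_i\le N^{-4}b,$$

so $r_e<b$ and $e<m_{k+1}$. On the other hand, the potential drop across the last chord shows that $\phi_j\ge N^3a$. By (12), no node of $P$ up to and including $j$ lies in $C_{m_k}$.

The part of $P$ from $i$ to $j$ is therefore a path of $G_{m_{k+1}}$ that avoids $C_{m_k}$. By (B) it has fewer than $\ell(m_k)$ arcs. Apply (4) with $M=m_{k+1}$ and $m=m_k$, for which $\alpha\le\ln(m_{k+1}/m_k)\le0.1h(m_k)$. It shows that only $O(L)$ of these arcs have index greater than $m_k$, as required. **Q.E.D.**

For the third step, let $B$ be the network $C_A$ with its chords deleted.

**Proposition 9:** The network $B$ is connected, and every unit current $y$ in $B$ satisfies $\|y\|_1=O(\sigma L^4/h^*)$.

**Proof:** For $M^*<e\le A$, the graph $C_e$ can differ from $C_{e-1}$ in two ways. Either $e$ is a chord, or $e$ attaches another component of $G_{e-1}$ to $C_{e-1}$. In the second case, give the nodes of that component the label $e$. Give the nodes of $C_{M^*}$ the label $M^*$. Thus $B$ is built from $C_{M^*}$ by attaching connected pieces in order of increasing label, each by a single arc. In particular, $B$ is connected.

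Along a path of $B$, the labels are first nonincreasing and then nondecreasing. In each of these two portions, the nodes with labels in $(m_k,m_{k+1}]$ form a path of $G_{m_{k+1}}$ that avoids $C_{m_k}$. By (B) and (10), the whole path has $O(L/h^*)$ arcs outside $C_{M^*}$. Let $Z$ be the core of $C_{M^*}$. By (C), the path also has $O(L/h^*)$ arcs outside $Z$. Averaging over the path decomposition gives

$$\sum_{e\notin Z}|y_e|=O(L/h^*).$$

If $M^*=M_0$, the result now follows from (D). Otherwise $M^*$ is flat. Write $\bar r=\bar r_{M^*}$, so that $R_{M^*}=O(\sigma L\bar r/h^*)$ by (7) and (8).

When the arcs of $Z$ are removed from $B$, each remaining component contains exactly one node of $Z$. Hence the restriction of $y$ to $Z$ is conserved at all but at most two nodes. Each chain thus splits into at most three parts on which the potential is monotone, and Prop. 7 gives

$$\sum_{e\in Z}r_e|y_e|\le\sum_{e\in Z}|\nabla\phi_e|\le3\sum_\gamma\operatorname{osc}_\gamma\phi=O(\sigma L^4\bar r/h^*). \tag{13}$$

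The arcs of $Z$ on any path of $B$ form a single subpath $P$. By (7) and the lower bound in (5), $P$ has at most $4r(P)/\bar r+8L/h^*$ arcs. Averaging over the path decomposition and using (13), we obtain $\sum_{e\in Z}|y_e|=O(\sigma L^4/h^*)$. **Q.E.D.**

We can now prove our main result.

**Proposition 10:** Whp, simultaneously for all $A\le N^2$, all coefficients satisfying (3), and all $\sigma\ge1$, the network $G_A$ satisfies

$$\Lambda_\sigma=O(\sigma^2L^{10}/h^*)=O(\sigma^2N^{1/3}\ln^9N).$$

Consequently, for all costs satisfying (1) and all feasible supplies, an auction method run from a $K$-start performs $O\big((K+1)\beta^{-1}\sigma^2N^{1/3}\ln^9N\big)$ price rises at each node.

**Proof:** Assume $\mathcal E$. If $\sigma>N$, the bound follows from $\Lambda_\sigma<N$. If $A<M_0$, then $G_A\subset G_{M_0}$, and every path has $O(L^4/h_0)$ arcs by (B), (C), and (D). So assume $\sigma\le N$ and $A\ge M_0$. By (B), paths in components other than $C_A$ have $O(L/h^*)$ arcs.

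Fix $o\in C_{M^*}$. A unit current in $C_A$ is a difference of two unit currents into $o$, so it suffices to consider the unit current $y$ from a node $i$ to $o$. Its restriction to $B$ is a current in $B$, with divergence

$$\mathbf 1_i-\mathbf 1_o-\sum_{\text{chords }e}y_e\big(\mathbf 1_{\operatorname{tail}(e)}-\mathbf 1_{\operatorname{head}(e)}\big).$$

Let $J$ be the sum of $|y_e|$ over the chords. By linearity and Props. 8 and 9,

$$\|y\|_1\le J+(1+J)\,O(\sigma L^4/h^*)=O(\sigma^2L^{10}/h^*).$$

Finally $h^*\ge N^{-1/3}L$, and the last assertion follows from Prop. 1. **Q.E.D.**

By Prop. 3, for fixed $\beta$ and $N\le A\le N^2$, whp every scaling phase of the ASSP method can be carried out in $O(\sigma^2AN^{1/3}\ln^{10}N)$ operations. For sparse quadratic problems this is $N^{4/3+o(1)}$, whatever the coefficients, while the general bound of [BPT98] is $O(N^3)$.

## 5. PROBLEMS WITH TWO COEFFICIENT VALUES

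We now turn to the kind of ill-conditioning used in the experiments of [BPT98]. Consider the quadratic case with $N\le A\le N^2$. For a given $M_1\le A$, let $r_e=1$ for $e\le M_1$ and $r_e=\kappa\ge1$ for $e>M_1$. The arcs with the smaller coefficient have average degree $2M_1/N$, and their percolation threshold is at average degree 1. We measure the distance from the threshold by

$$\delta=\min\Big\{1,\ \max\big\{|2M_1/N-1|,\ h_0\big\}\Big\}.$$

**Proposition 11:** Whp the following hold.

(a) For every $\kappa\ge1$, we have $\Lambda=O(L^{10}/\delta)$.

(b) For every $\kappa\ge2AN^{1/3}$, we have $\Lambda\ge1/(2\delta L)$.

(c) If $M_1=\lfloor N/2\rfloor$ and $\kappa\ge2AN^{1/3}$, there is a 2-start from which every auction method needs $\Omega(N^{4/3}/\ln^2N)$ price rises in total.

**Proof:** (a) By Prop. 10 it suffices to show that $h^*=\Omega(\delta)$. This is clear if $\delta\le100h_0$. Otherwise let $M=\lfloor(1+\delta/10)N/2\rfloor$, so that $\delta/20\le h(M)\le\delta/10$ and $M_0\le M\le A$. If $2M_1/N\ge1+\delta$, then $\bar r_M=r_M$. If $2M_1/N\le1-\delta$, then $\bar r_M/r_M\ge1-M_1/M\ge\delta$. In both cases $M$ is flat.

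(b) Since whp $\Lambda\ge1$, we may assume $\delta<1/L$. Then $|2M_1/N-1|\le\delta$. We use the following result of [JaL08]: in the binomial random graph with edge probability $(1-\theta)/N$, where $N^{-1/3}\ll\theta\le1$, the sum of the squared component sizes is whp $(1+o(1))N/\theta$. By the Poisson coupling in the proof of Prop. 6, $G_{M_1}$ whp contains such a graph with $\theta=2\delta$. So whp at least $N/(3\delta)$ ordered pairs of nodes are connected in $G_{M_1}$.

Let $D=\lceil1/(\delta L)\rceil\le N^{1/3}$. The expected number of ordered pairs at distance less than $D$ in $G_{M_1}$ is at most

$$\sum_{k<D}N(1+\delta)^k=O\big(N/(\delta L)\big).$$

By Markov's inequality, whp some connected pair is at distance at least $D$, and so some pair is at distance exactly $D$.

Consider the unit current in $G_A$ between these two nodes. The potential changes by at most 1 across each arc of $G_{M_1}$, so its range on their component is at most $D$. The arcs with coefficient $\kappa$ therefore carry at most $AD/\kappa\le1/2$ in total. At least half the weight of the path decomposition is thus on paths of $G_{M_1}$, and each of these has at least $D$ arcs. Hence $\Lambda\ge D/2$.

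(c) Here $\delta=h_0$, so (b) gives $\Lambda\ge N^{1/3}/(2L^2)$. By (B), paths outside $C_A$ have $O(L)$ arcs, so $\Lambda$ is attained in $C_A$. This component has at least $N/2$ nodes by Prop. 6. The result follows from Prop. 2. **Q.E.D.**

Thus, in this model, the insensitivity to ill-conditioning observed in [BPT98] holds for every $\kappa$ when $2M_1/N$ stays away from 1. It fails at the threshold, and by Prop. 10 no coefficient distribution does more harm than this, apart from logarithmic factors.

These conclusions are asymptotic, and the lower bound concerns the worst start of a single phase. We have not determined the true power of the logarithm in (2). The test problems of [BPT98] also have capacity bounds, which make the set of arcs that respond to a price change depend on the solution. Our proof does not cover that case.
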